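# The Number of Lines in Decision Space Decomposition for Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The line decomposition of Soriano, Mitkovski, and Wiecek retrieves an efficient set from subproblems on infinitely many lines. We study how many lines give Hausdorff error $\epsilon$ when the lines are chosen independently of the objectives and each line search is allowed the same tolerance. Consider $p\ge2$ smooth, strongly convex objectives, with fixed smoothness and gradient bounds, on a full-dimensional polytope in $\mathbb R^n$, $n\ge 2$, and let $q=\min(n,p)$. We prove that $\Omega(\epsilon^{-(n+q-1-1/q)})$ lines are necessary. If $p\ge n$, this is the exact order on every convex body. In the plane it equals $\epsilon^{-5/2}$. If $p<n$, it is the exact order if and only if the edges of the polytope are parallel to algebraic vectors after a linear change of variables.

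**Keywords** efficient set · line decomposition · lower bound · incidence geometry · Diophantine approximation

## 1 Introduction

Decision problems with conflicting objectives have a whole set of best solutions, and computing this set becomes expensive as the model grows. Decomposition replaces such a multiobjective optimization problem (MOP) by simpler subproblems. Its usefulness depends both on the difficulty of each subproblem and on the number of subproblems required.

Cuenca Mira and Miguel García [4] recover the solution set by a second optimization over the solutions of the subproblems. Soriano, Mitkovski, and Wiecek [14] remove this second step. They solve the MOP on parallel lines, unite the solutions, and intersect these unions over all directions. For strictly convex objectives on a polytope, they prove convergence as an iterated limit: first the lines of each direction become dense, and then the directions do [14, Proposition 5.5]. They note that finitely many lines may give an empty intersection, and they give no rate.

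It is known from direct search that cones of common descent directions can be arbitrarily narrow [6], so many directions must be used. Line decomposition has a further cost, because a point is returned only if it lies on a chosen line of *every* direction. The lines must therefore form a highly concurrent arrangement. Such arrangements are limited by the Szemerédi–Trotter theorem [15] and, for well-distributed points in any dimension, by a bound of Solymosi and Vu [13]. Extremal examples come from integer grids and grids over number fields (see [5]). We are not aware of an earlier bound on the total number of lines in the decomposition.

The goal of this paper is to determine that number. As in [14, Proposition 5.5], the discretization does not depend on the objectives. We first show that exact line searches on finitely many lines fail to converge. We then allow a tolerance along each line and prove a lower bound for all choices of directions, lines, and tolerance. Finally, we characterize the polytopes on which this bound is attained up to a constant. Our construction also replaces the iterated limit by a single limit, on any convex body, for smooth strongly convex objectives.

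Section 2 collects notation and quoted results, and Section 3 states the main theorem. The lower bound is proved in Section 4 and the upper bounds in Section 5. Section 6 treats polytopes that are not algebraic, and Section 7 concludes the paper.

## 2 Notation and Preliminaries

### 2.1 Multiobjective Optimization

Let $n,p\ge2$, and let $X\subseteq\mathbb R^n$ be a *convex body*, that is, a compact convex set with non-empty interior. All polytopes below have non-empty interior. We consider
$$\min\ f(x)=[f_1(x),\dots,f_p(x)]\quad\text{s.t. }x\in X .$$
A point of $Y\subseteq X$ is *efficient* in $Y$ if no point of $Y$ is at least as good in every objective and better in one. These points form the set $\mathcal E(Y)$. The Hausdorff distance is denoted by $d_H$.

Fix $\kappa\ge1$ and $M>\operatorname{diam}X$. Let $\mathcal F$ be the class of $f:\mathbb R^n\to\mathbb R^p$ such that every $f_i$ is $1$-strongly convex, $\nabla f_i$ is $\kappa$-Lipschitz, and $\|\nabla f_i\|\le M$ on $X$. Put
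$$q=\min(n,p),\qquad \gamma=n+q-1-\frac1q .$$
Positive constants $c,C$ may change from line to line. They may depend on $X,p,\kappa,M$, but not on $f$ or on the accuracy $\epsilon$, which is assumed sufficiently small.

We use two standard facts [8]. If $Y$ is compact and $z\in Y$, then $f(y)\leqq f(z)$ for some $y\in\mathcal E(Y)$. Also, by strict convexity, $\mathcal E(X)$ consists of the minimizers of the sums $f_\lambda=\sum\lambda_if_i$ with $\lambda\geqq0$ and $\sum\lambda_i=1$. In particular, if $\Pi_X$ is the nearest-point projection onto $X$, then
$$f_i(x)=\tfrac12\|x-a_i\|^2\ \text{ for all } i\quad\Longrightarrow\quad \mathcal E(X)=\Pi_X(\operatorname{conv}\{a_1,\dots,a_p\}).\tag{1}$$
This $f$ belongs to $\mathcal F$ if each *center* $a_i$ is within $M-\operatorname{diam}X$ of $X$.

### 2.2 Line Decomposition

For a unit vector $d$, let $P(d)$ be the orthogonal projection of $X$ onto $d^\perp$. For $x\in P(d)$, call $X(d,x)=(x+\mathbb Rd)\cap X$ a *chord*. Theorem 4.1 of [14] states that
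$$\mathcal E(X)=\bigcap_{d\in\mathbb S^{n-1}}\bigcup_{x\in P(d)}\mathcal E(X(d,x)).$$
For a chord $\ell$ and $\delta\ge0$, define
$$\mathcal E_\delta(\ell)=\{z\in\ell:\operatorname{dist}(z,\mathcal E(\ell))\le\delta\}.$$
We say that a unit vector $v$ *removes* $z\in X$ if
$$z+tv\in X\text{ for some }t>\delta,\qquad\text{and}\qquad \max_i\nabla f_i(z+\delta v)^Tv<0.\tag{2}$$

**Lemma 2.1** *Let $f\in\mathcal F$, and let $\ell$ be the chord through $z$ with direction $d$. Then $z\notin\mathcal E_\delta(\ell)$ if and only if $d$ or $-d$ removes $z$.*

*Proof* Let $z+t_id$ minimize $f_i$ on $\ell$. The set $\mathcal E(\ell)$ is the convex hull of these minimizers [16], [14, Theorem 4.2]. Hence $z\notin\mathcal E_\delta(\ell)$ exactly when all $t_i>\delta$ or all $t_i<-\delta$. By strict convexity, these are the conditions (2) for $d$ and for $-d$. □

### 2.3 Two Results from Discrete Geometry

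The *width* of a linear functional on a convex body is its maximum minus its minimum.

**Theorem 2.1 (Flatness theorem, see [1])** *If a convex body in $\mathbb R^s$ contains no point of a full-rank lattice, then some nonzero linear functional that is integer-valued on the lattice has width at most $C(s)$ on the body.*

**Theorem 2.2 (Laczkovich and Ruzsa [10])** *Let $P$ be a set of four real numbers. Suppose there is $c>0$ such that, for every large $m$, some set of $m$ reals contains at least $cm^2$ sets of the form $x+yP$ with $y>0$. Then the cross ratio of $P$ is algebraic.*

## 3 Decomposition with Finitely Many Lines

**Definition 3.1** A *scheme* $\Sigma$ consists of a finite non-empty set $S$ of pairwise nonparallel unit vectors, finite sets $P^d\subseteq P(d)$ for $d\in S$, and a tolerance $\delta\ge0$. Its *size* and *output* are
$$|\Sigma|=\sum_{d\in S}|P^d|,\qquad A_\Sigma(f)=\bigcap_{d\in S}\bigcup_{x\in P^d}\mathcal E_\delta(X(d,x)).$$
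The scheme is *$\epsilon$-accurate* if $A_\Sigma(f)\ne\emptyset$ and $d_H(A_\Sigma(f),\mathcal E(X))\le\epsilon$ for every $f\in\mathcal F$. The least size of an $\epsilon$-accurate scheme is denoted by $N(\epsilon)$.

A *node* is a point lying on a chord of the scheme in every direction $d\in S$. By Lemma 2.1, the output is the set of nodes that no vector of $\pm S$ removes.

The discretization in [14] has $\delta=0$. In that case its two limits cannot be merged, however quickly the sets $P^d$ are refined.

**Proposition 3.1** *Let $\Sigma_1,\Sigma_2,\dots$ be schemes with $\delta=0$. Suppose each has at least two directions and all share a direction $d$. Then there is $f\in\mathcal F$ such that $\mathcal E(X)$ is a segment in $\operatorname{int}X$, but no $A_{\Sigma_k}(f)$ meets $\operatorname{int}X$.*

*Proof* There are countably many nodes in total. Choose $a_1\in\operatorname{int}X$ with $d^Ta_1\ne d^Tz$ for every node $z$. Let $a_2=\dots=a_p$ be another interior point with $d^Ta_2=d^Ta_1$. For the objectives (1), every interior node is removed by $d$ or $-d$. □

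**Definition 3.2** A polytope is *algebraic* if there is a basis of $\mathbb R^n$ in which every edge is parallel to a nonzero vector with algebraic coordinates.

For instance, every polytope defined by rational inequalities is algebraic. We can now state the main result.

**Theorem 3.1** *The following hold as $\epsilon\to0$.*

1. *If $X$ is a polytope, then $c\epsilon^{-\gamma}\le N(\epsilon)\le C\epsilon^{-\gamma-1/q}$.*
2. *If $X$ is an algebraic polytope, or if $p\ge n$ and $X$ is any convex body, then $c\epsilon^{-\gamma}\le N(\epsilon)\le C\epsilon^{-\gamma}$.*
3. *If $p<n$ and $X$ is a polytope that is not algebraic, then $\epsilon^\gamma N(\epsilon)\to\infty$.*

The lower bounds use only the quadratics (1). For $p=2$, these have the form studied in [14, Section 6], where the directions are adapted to the objectives and infinitely many lines are used. Our centers may, however, lie outside $X$.

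**Example 3.1** Let $p=2$. On a square, as in [14, Example 4.1], $N(\epsilon)$ has order $\epsilon^{-5/2}$. Now consider the prism
$$X_t=\{x\in\mathbb R^3:x\geqq0,\ x_1+x_2\le1,\ tx_1+x_2\le2,\ x_3\le1\}.$$
On $X_3$, $N(\epsilon)$ has order $\epsilon^{-7/2}$. The base of $X_\pi$ has four edge directions with a transcendental cross ratio, which linear maps preserve. Hence $\epsilon^{7/2}N(\epsilon)\to\infty$ on $X_\pi$.

## 4 A Lower Bound for Line Decomposition

In this section $\Sigma$ is an $\epsilon$-accurate scheme. If $q=n$, let $F=X$. Otherwise, assume $X$ is a polytope and let $F$ be any $q$-dimensional face. Let $V$ be the linear subspace parallel to $F$, and let $\pi^\perp$ be the orthogonal projection onto $V^\perp$. Give each unit vector $d$ the weight
$$\omega(d)=\min\{1,\ \epsilon/\|\pi^\perp d\|\},$$
with $\omega(d)=1$ for $d\in V$. We first compare two problems, one of which must keep a node that the other must remove.

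**Proposition 4.1** *There is a constant $c_1>0$ such that $\sum_{d\in S}\omega(d)\ge2c_1\epsilon^{1-q}$.*

*Proof* Place the origin in the relative interior of $F$. Choose $r>0$ such that the closed ball of $V$ with center $0$ and radius $3r$ lies in that relative interior. The normal cone of $F$ has non-empty interior in $V^\perp$. Fix a ball $U$ of $V^\perp$ inside this cone whose points have norm at most $M-\operatorname{diam}X$. If $q=n$, then $U=\{0\}$. We have $\Pi_X(y+\nu)=y$ for $y\in F$ and $\nu\in U$.

Take $\nu\in U$ and a unit vector $w\in V$. Let $g_1,\dots,g_q$ be the vertices of a regular simplex in $V\cap w^\perp$ with center $0$ and circumradius $r$. Repeat a vertex if $p>q$. Define $\phi(v)=\max_i(-g_i^Tv)$. The simplex has inradius $r/(q-1)$, so
$$\phi(v)\ge\frac r{q-1}\|v'\|,\tag{3}$$
where $v'$ is the projection of $v$ onto $V\cap w^\perp$.

First use (1) with centers $\nu+g_i$. The origin is efficient, so the output contains a node $z$ with $\|z\|\le\epsilon$.

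Next use the centers $\nu+2g_i+3\epsilon w$. Every efficient point $y$ now satisfies $w^Ty=3\epsilon$ and is at distance at least $2\epsilon$ from $z$. Therefore some $v\in\pm S$ removes $z$ in the second problem but not in the first. The first condition in (2) does not involve the objectives. Writing $\beta=(z-\nu)^Tv+\delta$, we obtain
$$\beta+2\phi(v)<3\epsilon\,w^Tv,\qquad \beta+\phi(v)\ge0 .$$
It follows that $0\le\phi(v)<3\epsilon\,w^Tv$ and $|\beta|\le3\epsilon$. Together with (3), this gives
$$\|v'\|<C\epsilon\,w^Tv,\qquad|\nu^Tv-\delta|\le4\epsilon.\tag{4}$$

Now choose $w$ and $\nu$ independently and uniformly, and fix $v\in\pm S$. The first inequality in (4) requires the projection of $v$ onto $V$ to be nonzero and within angle $C\epsilon$ of $w$. This has probability at most $C\epsilon^{q-1}$. When $\pi^\perp v\neq0$, the second confines $\nu$ to a slab of width $8\epsilon/\|\pi^\perp v\|$. In all cases it has probability at most $C\omega(v)$. Every pair $(w,\nu)$ satisfies (4) for some $v\in\pm S$, so $1\le C\epsilon^{q-1}\sum_{d\in S}\omega(d)$. □

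Taking all centers in (1) equal shows that every point of $X$ is within $\epsilon$ of a node. Let $G$ be a maximal $\epsilon$-separated set of nodes. Every point of $X$ is within $2\epsilon$ of $G$, and hence
$$|G|\ge c\epsilon^{-n}.\tag{5}$$
The next lemma is a weighted form of the count of nearby collinear points used for well-distributed sets [13].

**Lemma 4.1** *Let $K>0$ and $R=K\epsilon^{1/q}\le1$. For all but at most $CK^{-1}|\Sigma|\epsilon^{\gamma-n}$ points $z\in G$, there are at least $c_1\epsilon^{1-q}$ points $y\in G$ with*
$$\|y-z\|\le R,\qquad\|\pi^\perp(y-z)\|\le R\epsilon.\tag{6}$$
*The constant $C$ does not depend on $K$.*

*Proof* Give the pair $(z,d)\in G\times S$ weight $\omega(d)$. Call it *isolated* if $z+td\notin G$ for all $0<t\le R\omega(d)$. On one chord with direction $d$, the number of isolated pairs $(z,d)$ is at most
$$1+\frac{\operatorname{diam}X}{R\omega(d)}\le\frac C{R\omega(d)}.$$
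Every pair belongs to a chord of the scheme. Thus the isolated pairs have total weight at most $C|\Sigma|/R$.

Discard each $z$ whose isolated pairs have total weight at least $c_1\epsilon^{1-q}$. The number of discarded points is at most
$$C|\Sigma|\epsilon^{q-1}/R=CK^{-1}|\Sigma|\epsilon^{\gamma-n}.$$
By Proposition 4.1 and $\omega\le1$, each remaining $z$ belongs to at least $c_1\epsilon^{1-q}$ pairs that are not isolated. These give distinct points $y=z+td$, since the directions are nonparallel. They satisfy (6) because $t\le R\omega(d)$ and $\omega(d)\|\pi^\perp d\|\le\epsilon$. □

*Proof of the lower bounds in Theorem 3.1, parts 1 and 2* For fixed $K$ and small $\epsilon$, we have $\epsilon\le R\le1$. Since $G$ is $\epsilon$-separated, a volume comparison shows that, for any $z$, at most $C(R/\epsilon)^q=CK^q\epsilon^{1-q}$ points of $G$ satisfy (6). Fix $K$ so small that $CK^q<c_1$. Then every point of $G$ is an exception in Lemma 4.1. By (5), $c\epsilon^{-n}\le CK^{-1}|\Sigma|\epsilon^{\gamma-n}$, and so $|\Sigma|\ge c\epsilon^{-\gamma}$. □

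*Remark 4.1* If $p\ge n$, the lower bound remains valid when $\mathcal E_\delta(\ell)$ is replaced by any subset of $\ell$ containing $\mathcal E(\ell)$, even one that depends arbitrarily on $f$. Only Proposition 4.1 needs a change. Take a node $z$ with $\|z\|\le\epsilon$ and the centers $z+g_i+3\epsilon w$. The node must be inefficient on some chord, which again gives $\phi(v)<3\epsilon\,w^Tv$ for some $v\in\pm S$. This suffices because $\omega\equiv1$.

## 5 Convergence with Few Lines

To match the lower bound, we need a grid and a dense set of directions in which lines contain many grid points.

### 5.1 Grids and Directions

Fix a number field $\mathbb K\subseteq\mathbb R$ of degree $m$, with ring of integers $\mathcal O$. Constants may now depend on $\mathbb K$. Let $\Lambda(\tau)$ be the set of $a\in\mathcal O$ whose images under the other $m-1$ embeddings $\mathbb K\to\mathbb C$ have modulus at most $\tau$. These are model sets in the sense of Meyer [12]. For $\mathbb K=\mathbb Q$, they all equal $\mathbb Z$. We have
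$$\Lambda(\tau)\pm\Lambda(\tau')\subseteq\Lambda(\tau+\tau'),\qquad\Lambda(\tau)\Lambda(\tau')\subseteq\Lambda(\tau\tau').\tag{7}$$
A nonzero algebraic integer has field norm at least $1$ in modulus. Thus $|a|\ge\tau^{1-m}$ for nonzero $a\in\Lambda(\tau)$, and $\Lambda(\tau)$ is $(2\tau)^{1-m}$-separated.

**Lemma 5.1** *Fix $s\geq1$. If a convex body $Y\subseteq\mathbb R^s$ misses $\Lambda(1)^s$, then $y\mapsto k^Ty$ has width at most $C$ on $Y$ for some nonzero $k\in\Lambda(C)^s$. In particular, $\Lambda(1)$ has bounded gaps.*

*Proof* The Minkowski embedding makes $\mathcal O^s$ a lattice in $\mathbb R^s\times\mathbb R^{s(m-1)}$. It misses $Y\times W$, where $W$ is the set on which all conjugate coordinates have modulus at most $1$. An integer-valued functional on this lattice has the form $b\mapsto\operatorname{Tr}(k^Tb)$ with $\Delta k\in\mathcal O^s$, where $\Delta$ is the discriminant of $\mathbb K$.

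The width of this functional on $Y\times W$ is the width of $k^Ty$ on $Y$ plus a width on $W$. The latter is at least the modulus of every other conjugate of every $k_j$. Apply Theorem 2.1 and replace $k$ by $\Delta k$. For $s=1$, the bound $|k|\ge c$ limits the length of $Y$. □

For $\mathbb K=\mathbb Q$, the following lemma is a version of known estimates for smallest denominators; see Marklof [11]. We prove it for every $\mathbb K$.

**Lemma 5.2** *Fix $s\ge2$. For $0<\theta<1$, there is a set $B_s\subseteq\Lambda(1)^s\setminus\{0\}$ such that every unit vector is within $\theta$ of $b/\|b\|$ for some $b\in B_s$, and*
$$|B_s|\le C\theta^{1-s},\qquad\sum_{b\in B_s}\|b\|\le C\theta^{-(s-1/s)}.$$

*Proof* For a unit vector $u$, let $\psi(u)$ be the least norm of a nonzero $b\in\Lambda(1)^s$ with $b/\|b\|$ within $\theta/4$ of $u$, or $\infty$ if there is none. If $\psi(u)>3t$, then the cylinder
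$$\{\alpha u+y:\ t\le\alpha\le2t,\ y\perp u,\ \|y\|\le\theta t/4\}$$
misses $\Lambda(1)^s$. Lemma 5.1 gives a nonzero $k\in\Lambda(C)^s$ with $|k^Tu|\le C/t$ and $\|k\|\le C/(\theta t)$.

For fixed $k$, the condition $|k^Tu|\le C/t$ has normalized spherical measure at most $C/(t\|k\|)$. Since $\Lambda(C)^s$ is separated, summing over dyadic shells gives $\sum_{0<\|k\|\le T}\|k\|^{-1}\le CT^{s-1}$. Hence $\{\psi>3t\}$ has measure at most $C(t_0/t)^s$, where $t_0=\theta^{-(s-1)/s}$. Integration in $t$ yields $\int\psi\le Ct_0$.

Take a maximal $\theta/2$-separated subset of the sphere. The open caps of radius $\theta/4$ about its points are disjoint, and each has measure at least $c\theta^{s-1}$. In each cap choose $u$ with $\psi(u)$ at most its average over the cap, and put a corresponding $b$ into $B_s$. The resulting directions are $\theta$-dense, and $\sum\|b\|\le C\theta^{1-s}t_0=C\theta^{-(s-1/s)}$. □

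We use one of two families of vectors.

- **(A)** For any convex body, take $B_n$ with $\mathbb K=\mathbb Q$.
- **(B)** For a polytope, fix a nonzero vector parallel to each edge, and let $D$ consist of these vectors and their negatives. Take all nonzero vectors $\sum_{j=1}^qb_je_j$ with $b\in B_q$ and $e_1,\dots,e_q\in D$, allowing repetitions.

In either case, $S$ is obtained by normalizing and keeping one vector from each parallel class.

### 5.2 Accuracy

**Proposition 5.1** *Let $S$ be given by (A) or (B), and let $0<\theta,\delta\le c\epsilon$ for a sufficiently small constant $c$. For every $f\in\mathcal F$, each $z\in X$ with $\operatorname{dist}(z,\mathcal E(X))>\epsilon$ is removed by a vector of $\pm S$.*

*Proof* By strong convexity,
$$f(y)\leqq f(z)\quad\Longrightarrow\quad\nabla f_i(z)^T(y-z)\le-\tfrac12\|y-z\|^2\ \text{ for all }i.\tag{8}$$

*Case (A).* Choose $y\in\mathcal E(X)$ with $f(y)\leqq f(z)$, and put $\rho=\|y-z\|>\epsilon$. Fix a ball $B\subseteq X$. Let $B'=(1-s)y+sB\subseteq X$, where $s=c'\rho\epsilon$. Every $y'\in B'$ is within $s\operatorname{diam}X$ of $y$. For a small constant $c'$, (8) and the gradient bound give
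$$\rho/2\le\|y'-z\|\le2\rho,\qquad\nabla f_i(z)^T(y'-z)\le-\rho^2/4 .$$
The radius of $B'$ is a constant multiple of $\rho\epsilon$. If $c$ is small, the ray from $z$ in some direction $v\in\pm S$ therefore meets $B'$. Then $z+(\epsilon/2)v\in X$ and $\nabla f_i(z+\delta v)^Tv\le-\epsilon/8+\kappa\delta<0$. Thus $v$ removes $z$.

*Case (B).* Describe $X$ by finitely many inequalities with unit normals. Let $I$ be the set of those with slack at most $2\delta$ at $z$. By compactness, if $\delta$ is below a constant depending only on $X$, some point of $X$ makes all inequalities in $I$ active. Hoffman's error bound [9] gives such a point $z'$ with $\|z-z'\|\le C\delta$. Let $T$ be the tangent cone of $X$ at $z'$. The definition of $I$ gives
$$z+2\delta v\in X\quad\text{for every unit vector }v\in T.\tag{9}$$
Let $J$ be the Jacobian of $f$ at $z'$. Since $\operatorname{dist}(z',\mathcal E(X))\ge\epsilon/2$, (8) provides a unit vector $u\in T$ with $Ju\leqq-(\epsilon/4)\mathbf 1$.

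The cone $T$ is generated by $D\cap T$. Indeed, it is the sum of the subspace parallel to the smallest face containing $z'$ and the tangent cone at a vertex of that face. By Carathéodory's theorem, $u=\sum\tau_je_j$ with $\tau_j\ge0$ and linearly independent $e_j\in D\cap T$. Since $D$ is finite, $\sum\tau_j\le C$.

Take a basic optimal solution of the linear program
$$\min\Big\{\sum\sigma_j:\ \sum\sigma_jJe_j=Ju,\ \sigma\geqq0\Big\}.$$
It has at most $q$ nonzero entries, and $0<\sum\sigma_j\le C$. After normalizing it and padding with zeros, we have a unit vector $\hat\sigma\geqq0$ in $\mathbb R^q$ and vectors $e_1,\dots,e_q\in D\cap T$ such that
$$J\sum\hat\sigma_je_j\leqq-c'\epsilon\mathbf 1.$$

For small $\theta$, the normalization of $\hat\sigma+2\theta\mathbf 1$ has all entries at least $\theta$. Approximating it by Lemma 5.2 gives $b\in B_q$ with $b\geqq0$ and $b/\|b\|$ within $C\theta$ of $\hat\sigma$. The vector $\sum b_je_j/\|b\|$ lies in $T$ and has norm at most $C$. If $c$ is small, all entries of its image under $J$ are at most $-c'\epsilon/2$. It is therefore nonzero, and its normalization $v\in\pm S$ satisfies $Jv\leqq-c''\epsilon\mathbf 1$, with $c''$ independent of $c$. Hence
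$$\nabla f_i(z+\delta v)^Tv\le-c''\epsilon+C\delta<0.$$
By (9), $v$ removes $z$. □

We must also keep a node near each efficient point. Fix an invertible linear map $L$, and for $0<h<1$ put
$$G_0=X\cap hL(\Lambda(1)^n).$$
For the boundary we use the construction of Dudley [7] and Bronshtein and Ivanov [2]. Fix a sphere that encloses $X$ and has distance at least $1$ from it. Take an $h$-net of this sphere with at most $Ch^{1-n}$ points, and let $G_1$ be its image under $\Pi_X$.

**Proposition 5.2** *Let $h\le c\delta$ for a sufficiently small constant $c$. For every $f\in\mathcal F$ and $x\in\mathcal E(X)$, there is $z\in G_0\cup G_1$ with $\|z-x\|\le Ch$ that no unit vector removes.*

*Proof* First let $x$ be any boundary point, with a unit outer normal $\nu$. The sphere contains $a=x+t\nu$ for some $t\ge1$. Take a net point $a'$ within $h$ of $a$, and let $z=\Pi_X(a')$. Since $\Pi_X$ is nonexpansive, $\|z-x\|\le h$. Moreover, $(a'-z)^T(x-z)\le0$, so
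$$t\nu^T(x-z)=(a-a')^T(x-z)+(a'-z)^T(x-z)-\|x-z\|^2\le h^2.\tag{10}$$
Thus $G_1$ is $h$-dense in the boundary. As $\Lambda(1)$ has bounded gaps, $G_0\cup G_1$ is $Ch$-dense in $X$.

Now let $x$ minimize $f_\lambda$ on $X$. If $\nabla f_\lambda(x)=0$, take any $z\in G_0\cup G_1$ within $Ch$ of $x$. Otherwise, $-\nabla f_\lambda(x)$ is an outer normal at $x$, and we take $z$ from (10). In both cases, smoothness gives $f_\lambda(z)\le f_\lambda(x)+Ch^2$.

Every chord $\ell$ through $z$ contains a point $y\in\mathcal E(\ell)$ with $f(y)\leqq f(z)$. Then
$$\tfrac12\|y-x\|^2\le f_\lambda(y)-f_\lambda(x)\le Ch^2.$$
Therefore $\|y-z\|\le Ch\le\delta$, and $z\in\mathcal E_\delta(\ell)$. □

### 5.3 Counting the Lines

*Proof of the upper bounds in Theorem 3.1* Put $\theta=\delta=c\epsilon$ and $h=c\delta$. Use all chords with directions in $S$ that meet $G_0\cup G_1$. Every point of $G_0\cup G_1$ is then a node. For small $c$, the scheme is $\epsilon$-accurate by Propositions 5.1 and 5.2.

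For an arbitrary polytope, use (B) with $\mathbb K=\mathbb Q$ and $L$ the identity. The size is at most $|S|\,|G_0\cup G_1|\le C\epsilon^{1-q-n}$, which proves part 1.

For an algebraic polytope, choose $\mathbb K$, $L$, and the lengths of the edge vectors so that $D\subseteq L(\mathcal O^n)$, and use (B). For a convex body with $p\ge n$, use (A) with $L$ the identity. In both cases, each $b\in B_q$ produces a bounded number of vectors $v$. By (7), they satisfy $v\in L(\Lambda(C)^n)$, and also $\|v\|\le C\|b\|$.

A line with direction $v$ through $z\in G_0$ contains the points
$$z+hav,\qquad a\in\Lambda(1),\quad|a|\le1/(h\|v\|).$$
There are at least $c/(h\|v\|)$ of them, because $\Lambda(1)$ contains $0$ and has bounded gaps. By (7), they lie in $hL(\Lambda(C+1)^n)$, and they are within distance $1$ of $X$. That set has at most $Ch^{-n}$ points in this region. Distinct parallel lines are disjoint, so at most $C\|v\|h^{1-n}$ lines with direction $v$ meet $G_0$.

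At most $Ch^{1-n}$ further lines with direction $v$ meet $G_1$. Since $\|b\|\ge1$, Lemma 5.2 gives
$$|\Sigma|\le Ch^{1-n}\sum_{b\in B_q}\|b\|\le C\epsilon^{1-n}\epsilon^{-(q-1/q)}=C\epsilon^{-\gamma}.\qquad\square$$

**Corollary 5.1** *Every convex body $X$ has a sequence of schemes $\Sigma_k$ such that $d_H(A_{\Sigma_k}(f),\mathcal E(X))\to0$ for every $f$ whose components are strongly convex with Lipschitz gradients.*

*Proof* Use the construction above with (A), $\theta=\delta=1/k$, and $h=1/k^2$. A positive multiple of $f$ belongs to $\mathcal F$ for some $\kappa$ and $M$. For each fixed small $\epsilon$, Propositions 5.1 and 5.2 apply once $k$ is large. □

## 6 Special Case: Polytopes That Are Not Algebraic

Let $X$ be a polytope and $q=p<n$. Throughout this section, assume that
$$\liminf_{\epsilon\to0}\epsilon^\gamma N(\epsilon)<\infty.\tag{11}$$
We prove that $X$ is algebraic, which is part 3 of Theorem 3.1. Although the directions of a scheme need not be parallel to faces, a limit of its nodes is exactly aligned with them.

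**Lemma 6.1** *For every integer $\rho\ge1$, there is a $1$-separated set $Z_\rho\subseteq[0,\rho]^n$ with $|Z_\rho|\ge c\rho^n$ such that, for each $q$-face, $Z_\rho$ is covered by at most $C\rho^{n-q}$ translates of the subspace parallel to that face. The constants do not depend on $\rho$.*

*Proof* By (11), there are $\epsilon$-accurate schemes of size at most $C\epsilon^{-\gamma}$ along a sequence $\epsilon\to0$. Apply Lemma 4.1 to all $q$-faces with one large constant $K$. By (5), the set $G'\subseteq G$ of points that are exceptional for no face has at least $c\epsilon^{-n}$ elements.

Rescale by $1/\epsilon$ and put $H=R/\epsilon$. Then $H\to\infty$, $R\to0$, and $G$ is $1$-separated. For each $q$-face, every $z\in G'$ has at least $cH^q$ neighbors $y\in G$ with
$$\|y-z\|\le H,\qquad\|\pi^\perp(y-z)\|\le R.$$
By the pigeonhole principle, some cube $Q$ of side $H$ contains at least $cH^n$ points of $G'$.

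For each face, take a maximal subset of $G'\cap Q$ whose images under $\pi^\perp$ are more than $2R$ apart. The neighbor sets of its points are disjoint and lie within distance $H$ of $Q$, where $G$ has at most $CH^n$ points. The subset therefore has at most $CH^{n-q}$ elements. By maximality, $G'\cap Q$ lies within distance $2R$ of the translates of $V$ through these elements.

Fix $\rho$, and cover $Q$ by a grid of $\lceil H/\rho\rceil^n$ cubes of side $\rho$. Each holds at most $C\rho^n$ points of $G'\cap Q$, so a fixed positive fraction of them hold at least $c\rho^n$. By volume, each translate comes within distance $2R$ of at most $C(H/\rho)^q$ cubes. Averaging gives a cube that holds at least $c\rho^n$ points and is within distance $2R$ of at most
$$CH^{n-q}(H/\rho)^{q-n}=C\rho^{n-q}$$
translates, counting all faces together.

Move this cube to $[0,\rho]^n$. Pass to a subsequence along which the numbers of points and translates are constant and all of them converge. The points remain $1$-separated. Since $R\to0$, the limiting points lie on the limiting translates. □

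Let $\zeta$ be uniformly distributed on $Z_\rho$. For a linear subspace $W$, let $\eta_\rho(W)$ be the Shannon entropy of the random coset $\zeta+W$:
$$\eta_\rho(W)=\log|Z_\rho|-\mathbb E\log|Z_\rho\cap(\zeta+W)|.\tag{12}$$
Each coset contains at most $C\rho^{\dim W}$ points of $Z_\rho$, so
$$\eta_\rho(W)\ge(n-\dim W)\log\rho-C.\tag{13}$$
Let $\mathcal T$ be the family of subspaces $W$ for which $\eta_\rho(W)-(n-\dim W)\log\rho$ is bounded in $\rho$.

**Lemma 6.2** *The family $\mathcal T$ is closed under sums and intersections, and it contains the one-dimensional subspaces parallel to the edges of $X$. Any four distinct coplanar lines in $\mathcal T$ have an algebraic cross ratio.*

*Proof* The pair $(\zeta+W,\zeta+W')$ determines, and is determined by, $\zeta+(W\cap W')$. Each member of the pair determines $\zeta+W+W'$. Submodularity of entropy gives
$$\eta_\rho(W\cap W')+\eta_\rho(W+W')\le\eta_\rho(W)+\eta_\rho(W').$$
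Together with (13) and the dimension formula, this proves closure.

By Lemma 6.1, $\mathcal T$ contains the subspaces parallel to $q$-faces. Every $k$-face with $k\le n-2$ lies in two distinct $(k+1)$-faces, and its subspace is the intersection of theirs. Since $q\le n-1$, downward induction reaches the edges.

Let $W_1,\dots,W_4\in\mathcal T$ be distinct lines in a plane $W_0$. Then $W_0\in\mathcal T$. By (12), each of the five nonnegative random variables
$$\log\frac{C\rho^{\dim W_j}}{|Z_\rho\cap(\zeta+W_j)|},\qquad j=0,\dots,4,$$
has bounded expectation. Call a coset of $W_j$ *rich* if it contains at least $c'\rho^{\dim W_j}$ points of $Z_\rho$. For a small $c'>0$ independent of $\rho$, Markov's inequality shows that at least half of the points of $Z_\rho$ have all five of their cosets rich.

There are $O(\rho^{n-2})$ rich cosets of $W_0$, so one of them contains $\Omega(\rho^2)$ such points. This coset holds $O(\rho^2)$ points of $Z_\rho$, and hence $O(\rho)$ rich lines in each of the four directions.

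Choose affine coordinates $(x,y)$ on this coset such that $y>0$ at these points and the lines parallel to $W_j$ are the level sets of $x+t_jy$. The four functions $x+t_jy$ take $O(\rho)$ values on these points. This set of values contains $\Omega(\rho^2)$ distinct sets $x+y\{t_1,\dots,t_4\}$. As this holds for every $\rho$, Theorem 2.2 shows that the cross ratio of the $t_j$ is algebraic. It equals the cross ratio of the four lines. □

The last step is a known statement about four pencils of lines; see also Chang and Solymosi [3].

*Proof of Theorem 3.1, part 3* Choose a basis $e_1,\dots,e_n$ of vectors parallel to edges. All nonzero coordinate subspaces belong to $\mathcal T$. For $i\ne j$, put
$$T_{ij}=\{t\ne0:\ \mathbb R(e_i-te_j)\in\mathcal T\}.$$
If $t\in T_{ij}$, then $1/t\in T_{ji}$. If $i,j,k$ are distinct, $s\in T_{ij}$, and $t\in T_{jk}$, then $st\in T_{ik}$. To see this, intersect the sum of the two lines with $\operatorname{span}\{e_i,e_k\}$.

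Thus "$i=j$ or $T_{ij}\ne\emptyset$" is an equivalence relation. Pick one index $i$ in each class, and rescale the other basis vectors $e_j$ of that class so that $1\in T_{ij}$. By the two rules above, every non-empty $T_{jk}$ now contains $1$. Any other $t\in T_{jk}$ is a cross ratio of the lines spanned by $e_j$, $e_k$, $e_j-e_k$, and $e_j-te_k$. It is therefore algebraic by Lemma 6.2.

Finally, let $v=\sum v_ie_i$ be parallel to an edge, and suppose $v_iv_j\ne0$ with $i\ne j$. Then
$$\big(\mathbb Rv+\operatorname{span}\{e_k:k\ne i,j\}\big)\cap\operatorname{span}\{e_i,e_j\}=\mathbb R(v_ie_i+v_je_j)$$
belongs to $\mathcal T$. Hence $-v_j/v_i\in T_{ij}$ is algebraic. A nonzero multiple of $v$ thus has algebraic coordinates, and $X$ is algebraic. □

## 7 Conclusions

For smooth strongly convex MOPs, a positive tolerance along each line makes the decomposition of [14] converge with finitely many lines at every stage. If the lines are chosen independently of the objectives, accuracy $\epsilon$ on a polytope requires at least $c\epsilon^{-(n+q-1-1/q)}$ of them. This order is attained exactly when $p\ge n$ or the polytope is algebraic. The exponent is at least $n+\frac12$, so for small $\epsilon$ the method solves more line subproblems than there are points in an $\epsilon$-grid of the feasible set.

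The lower bound does not apply to lines adapted to the objectives, or to methods that interpolate between neighboring lines before intersecting. For non-algebraic polytopes with $p<n$, we have not determined the exact order. It is strictly larger than $\epsilon^{-\gamma}$ and at most $\epsilon^{-\gamma-1/q}$.
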